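# Divisible Experimentation and the Core in Discrete-Time Bandit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which payoffs experimenters can sustain when they value information differently and cannot make transfers. Players divide their time between a safe arm and costly risky arms. Allocations and findings are public, and public randomization is available. We assume that the players' stakes in information are comparable, and we impose a regularity condition that holds for Poisson news about finitely many hypotheses. We find the limit of the set of subgame-perfect payoffs as the period length and the discount rate vanish, with present-value stakes held fixed. With one risky arm, this limit consists of the vectors that give each player at least his stand-alone value and each group at most its marginal contribution. The efficient limit payoffs are then exactly the core. With several arms, analogous inequalities apply along an experimentation plan, and the first best is still approached. Without comparable stakes, efficiency can fail however patient the players are.

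Keywords: strategic experimentation; divisible allocations; folk theorem; core; gradualism.

## 1 Introduction

This paper studies a group of agents who can spend time on research whose findings are public. The agents need not want the same things from it. Firms in a consortium sell different products, and countries that share clinical evidence treat different populations. We ask how much research such a group can sustain without contracts, and how its cost must be divided.

With "either-or" choices and conclusive news, the answer is discouraging. There is a last experiment, nobody can be rewarded for running it, and cooperation unravels (Heidhues et al., 2015). Hu and Zou (2024) show that a single agent who can divide his time has no last experiment: absent a breakthrough, he explores forever with vanishing allocations. This removes the starting point of the unraveling argument. It leaves open what a group can achieve instead.

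We answer this question for any number of players and risky arms, under two assumptions. Every player has some minimal share in the value of every experiment, and the returns to research are regular where a planner would stop. Our results concern patient players whose stakes are fixed in present value.

First, there are equilibria that are nearly efficient after every history (Proposition 1). No transfers are needed, and the players may disagree about which arms are most useful.

Second, we characterize the whole limit set of equilibrium payoffs when periods are also short (Propositions 2 and 3). Let $V_S$ be the value that a group $S$ could obtain by pooling its own efforts, and let $I$ be the set of all players. With one risky arm, the limit set is

$$\Big\{u:\ u_i\ge V_i\ \text{ for all } i,\qquad \sum_{i\in S}u_i\le V_I-V_{I\setminus S}\ \text{ for all } S\subseteq I\Big\}.$$

With three or more players, this can be strictly smaller than the feasible and individually rational set of the usual folk theorem. Its efficient points are the core of the cooperative game $(V_S)$, although only individuals can deviate. Groups matter because their members must be willing to continue at every date. They cannot recover their outlays from outsiders, who can only contribute further research.

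Third, the assumption on stakes cannot be dropped (Proposition 4). In a two-player, two-arm example, an efficient trade fails for every discount factor above one half. An arbitrarily small exchange of stakes restores efficiency in the limit.

### Related Literature

Bolton and Harris (1999) and Keller et al. (2005) study Markov equilibria among identical players. The latter approach the efficient amount of experimentation in continuous time, using infinitely many switches of roles. Das et al. (2020) study Markov equilibria with asymmetric players. Hörner et al. (2022) find the best and worst average payoffs with identical players, two hypotheses, binary actions and short periods. With conclusive news and no diffusion component, their players never go below the single-agent cutoff; see also Renault et al. (2025). Hörner et al. keep the discount rate fixed and let the risky arm pay while it is explored, so neither their results nor ours contain the other.

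The folk theorem of Dutta (1995) needs long-run payoff sets that do not depend on the initial state, which fails when learning is irreversible. Pęski and Wiseman (2015) treat finitely many states that change infrequently.

The closest work is on contribution games. Marx and Matthews (2000) and Lockwood and Thomas (2002) show how small steps sustain cooperation, and we use that idea. Matthews (2013) proves that achievable outcomes of deterministic games lie in an "undercore," so that efficient ones lie in the core. He obtains a converse for a class of games with one public good in which contributing nothing is dominant. Our limit set is a stochastic counterpart of his undercore. We allow a random state, several public goods, nonconcave returns, and players who would explore on their own. Costs must then be shared state by state, and a threat to stop is no longer credible. Ferrari et al. (2017) and Kwon (2022) study particular classes of equilibria of stochastic contribution games in continuous time.

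## 2 The Model

There are $n\ge2$ players, $I=\{1,\dots,n\}$, one safe arm and $K\ge1$ risky arms. Periods $t=0,1,\dots$ have length $\Delta\in(0,1]$, and the discount factor is $\delta=e^{-r\Delta}$ with $r>0$.

Each period opens with a public uniform draw. Each player $i$ then withdraws time $x_i\le\Delta$ from the safe arm and chooses an allocation $a_i\in\mathbb R_+^K$ with $|a_i|:=\sum_k a_{ik}\le x_i$. Any difference is wasted; unless we say otherwise, $x_i=|a_i|$. Choices are simultaneous and publicly observed.

Knowledge is summarized by a public state $z$ in a compact metric space $Z$. If the total allocation is $A=\sum_i a_i$, the next state is drawn from a Markov kernel $P_A(z,\cdot)$. Write $P_af(z)$ for the expectation of $f$ under $P_a(z,\cdot)$. We assume that $P_af(z)$ is jointly continuous in $(z,a)$ for continuous $f$, and that

$$P_0=\mathrm{Id},\qquad P_aP_{a'}=P_{a+a'}.\tag{1}$$

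Thus an experiment can be split into parts without changing what it reveals.

Player $i$'s payoff, measured in units of his own safe return, is

$$E\sum_{t=0}^\infty\delta^t\big[(1-\delta)U_i(z_t)-x_{it}\big].\tag{2}$$

The continuous function $U_i$ is his *stake*: the present value of acting on what is known. An *equilibrium* is a subgame-perfect equilibrium in Borel behavior strategies. Let $\mathcal E_{r,\Delta}(z)$ be the set of equilibrium payoff vectors from state $z$.

**Example 1 (breakthrough or nothing).** Here $K=1$ and $Z=[0,1]\cup\{*\}$. At belief $\pi$, time $a$ produces a breakthrough, the absorbing state $*$, with probability $\pi(1-e^{-\lambda a})$. Otherwise the belief is updated by Bayes' rule. The stake $U_i$ equals $G_i>0$ at $*$ and zero elsewhere. With one player and $\Delta=1$, this is the model of Hu and Zou (2024).

**Example 2 (Poisson news).** The state is a belief over a finite set $\Theta$. Under hypothesis $\theta$, arm $k$ emits each of finitely many signals $m$ at rate $\lambda_{km}(\theta)\ge0$. News may be good or bad, conclusive or not. Each player faces his own decision problem with bounded payoffs, and $U_i(\pi)=\sup_d\sum_\theta\pi_\theta u_i(d,\theta)$.

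A *plan* $\mathcal P$ has a finite horizon $T$ and specifies total allocations $A_t\in\mathbb R_+^K$ for $t<T$. Each $A_t$ is a Borel function of the history $h_t$ of states and independent uniform draws up to date $t$. Let $X_t=\sum_{s<t}|A_s|$, and require $EX_T<\infty$. For a cost $c>0$, define

$$V^c[f](z)=\sup_{\mathcal P}E\big[f(z_T)-cX_T\mid z_0=z\big].$$

For $S\subseteq I$, put $U_S=\sum_{i\in S}U_i$ and $V_S=V^1[U_S]$. Abbreviate $U=U_I$, $V_i=V_{\{i\}}$ and $V^c=V^c[U]$. For a vector $u$, write $u(S)=\sum_{i\in S}u_i$. The *first best* is $V_I$, and the planner's stopping set is $D=\{z:V_I(z)=U(z)\}$.

Call a bounded Borel function $f$ *subharmonic* if $P_af\ge f$ for all $a$. Convex functions of a Bayesian belief are subharmonic. Call $f$ *$c$-excessive* if $P_af\le f+c|a|$ for all $a$.

**Assumption 1 (comparable stakes).** There is $\kappa\in(0,1/n)$ such that $U_i-\kappa U$ is subharmonic for every $i$.

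**Assumption 2 (regularity).** For every $c>1$, $V^c=U$ on a neighborhood of $D$.

Assumption 1 says that each player receives at least a share $\kappa$ of the gross value of any experiment. Summing over $i$ shows that $U$, and hence each $U_i$, is subharmonic. The assumption holds in Example 1. It holds in Example 2 if the stakes are proportional, or if they are $C^2$ with positive definite Hessians on the closed simplex. It also holds for arbitrary subharmonic stakes once each $U_i$ is replaced by $(1-\varepsilon)U_i+\varepsilon U/n$, for any $\varepsilon\in(0,1)$.

Assumption 2 says that the best return per unit of time cannot jump above its cost next to a state where the planner stops. In Example 1, $V^c(\pi)=0$ exactly when $\lambda\pi\sum_iG_i\le c$, so the assumption holds.

**Lemma 1** *Assumption 2 holds in Example 2, whatever the rates and the decision problems.*

**Proof.** See Appendix. ■

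## 3 The Cost-Sharing Approach

We first find a way to explore that remains strictly profitable in arbitrarily small steps. We then divide its cost. Let $e_k$ denote the $k$th unit vector.

**Lemma 2** *Let $f$ and $g$ be continuous and subharmonic, and let $c>0$.*

*(i) $V^c[f]$ is continuous and subharmonic, and it is the least $c$-excessive function above $f$. It tends to $f$ as $c\to\infty$.*

*(ii) $V^c[f]+V^c[g]\le V^c[f+g]$.*

*(iii) For every $\varepsilon>0$, there are a continuous subharmonic $Y$ with $f\le Y\le V^1[f]\le Y+\varepsilon$, constants $b>1$ and $\bar x>0$, and a Borel choice of arm $k(z)$, such that*

$$P_{xe_{k(z)}}Y(z)\ge Y(z)+bx\qquad\text{whenever } Y(z)>f(z)\text{ and }0\le x\le\bar x.\tag{3}$$

**Proof.** (i) We use random review times, as in Dupuis and Wang (2002). For $\zeta>0$, let $R_k=\int_0^\infty\zeta^{-1}e^{-x/\zeta}P_{xe_k}\,dx$. These operators commute with each other and with every $P_a$. For continuous $\phi$, they satisfy the resolvent identity

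$$P_{xe_k}R_k\phi-R_k\phi=\frac1\zeta\int_0^xP_{se_k}(R_k\phi-\phi)\,ds.\tag{4}$$

Put $Y_0=f$ and $Y_{m+1}=\max\{f,\max_kR_kY_m-c\zeta\}$. Each $Y_m$ is continuous and subharmonic. It is the value of running at most $m$ rounds, each on one arm for an exponential time with mean $\zeta$.

Let $\omega=\max f-\min f$. For any limit on the number of rounds, an optimal rule runs at most $\omega/(c\zeta)$ of them on average. Cutting it off after $m$ rounds therefore loses at most $\omega^2/(c\zeta m)$. Hence $Y_m$ converges uniformly to a continuous subharmonic $Y\le V^c[f]$ with

$$Y=\max\{f,\ \max_kR_kY-c\zeta\}.\tag{5}$$

Since $R_kY-Y\le c\zeta$, identity (4) shows that $\hat Y=R_1\cdots R_KY$ is $c$-excessive. Also $Y\le\hat Y\le Y+cK\zeta$. Any $c$-excessive function above $f$ bounds the payoff of every plan, so

$$Y\le V^c[f]\le\hat Y\le Y+cK\zeta.$$

Letting $\zeta\to0$ exhibits $V^c[f]$ as a uniform limit of continuous subharmonic functions, and also of $c$-excessive functions. Finally, $R_1\cdots R_Kf$ lies above $f$, is $c$-excessive for $c\ge\omega/\zeta$, and tends to $f$ as $\zeta\to0$.

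(ii) Let $F=V^c[f+g]$. Then $F-g$ is $c$-excessive and above $f$, so $F-g\ge V^c[f]$. In turn, $F-V^c[f]$ is $c$-excessive and above $g$, so it is above $V^c[g]$.

(iii) As $c\downarrow1$, $V^c[f]$ increases to $V^1[f]$, uniformly by Dini's theorem. Choose $c>1$ and $\zeta$ so that the solution $Y$ above is within $\varepsilon$ of $V^1[f]$. Let $k=k(z)$ be the first maximizer in (5). If $Y(z)>f(z)$, then $Y\ge R_kY-c\zeta$ everywhere, with equality at $z$. By (4),

$$P_{xe_k}Y(z)-Y(z)\ge\frac1\zeta\int_0^xP_{se_k}(R_kY-Y)(z)\,ds.$$

The integrand equals $c\zeta$ at $s=0$ and is uniformly continuous on $Z\times[0,1]$. This gives (3) with $b=(1+c)/2$. ■

The next lemma is a version of the Riesz decomposition property of potential theory.

**Lemma 3** *Let $Q$ be a Markov kernel. Let $H,g_1,\dots,g_n$ be bounded measurable functions with $Qg_i\ge g_i$, $H\ge\sum_ig_i$ and $p:=QH-H\ge0$. For $S\ne I$, let $w_S$ be the value of stopping the chain with reward $g_S=\sum_{i\in S}g_i$ and cost $p$ per step. Put $w_I=H$. Fix an ordering of the players, and let $y_i=w_{S\cup\{i\}}-w_S$, where $S$ is the set of predecessors of $i$. Then*

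$$y_i\ge g_i,\qquad Qy_i\ge y_i,\qquad\sum_iy_i=H.\tag{6}$$

**Proof.** For $S\ne I$, $w_S$ is the least solution of $w\ge\max\{g_S,Qw-p\}$, and it satisfies this relation with equality. It is bounded, because $H-g_{I\setminus S}$ is a solution. Hence

$$Qw_S-w_S=\min\{p,\ Qw_S-g_S\}.\tag{7}$$

Let $S'=S\cup\{i\}$. Since $Qg_i\ge g_i$, the function $w_{S'}-g_i$ solves the inequality for $S$. Thus $y_i\ge g_i$. It follows that $Qw_{S'}-g_{S'}\ge Qw_S-g_S$. If $S'\ne I$, then (7) gives $Qy_i\ge y_i$. If $S'=I$, the same conclusion follows from $Qw_S-w_S\le p$. The sum of the $y_i$ telescopes to $H$, since $w_\emptyset=0$. ■

Interpret $Qy_i-y_i$ as the part of the cost $p$ charged to player $i$. The charges are nonnegative, so they can be met by doing research. They add up to $p$, and they keep every player above his floor $g_i$ in every state.

### 3.1 Efficient equilibria

No strategy profile yields more than $V_I$ in total, because $V_I$ is $1$-excessive and above $U$. This bound can be approached.

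**Proposition 1** *Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$, there is $\bar r>0$ with the following property. For all $r\le\bar r$ and $\Delta\in(0,1]$, there is an equilibrium whose total continuation payoff, after every history ending in a state $z$, is at least $V_I(z)-\varepsilon$.*

**Proof.** Let $\Omega=1+\max U-\min U$.

*Step 1: Gains from cooperation.* Put $c_0=1/(1-(n-1)\kappa)>1$ and $\tilde V_i=V^{(1-n\kappa)c_0}[U_i-\kappa U]$. Since $\kappa c_0+(1-n\kappa)c_0=1$, the function $\kappa V^{c_0}+\tilde V_i$ is $1$-excessive and above $U_i$. Lemma 2(i) and (ii) give

$$V_i\le\kappa V^{c_0}+\tilde V_i,\qquad\sum_i\tilde V_i\le(1-n\kappa)V^{c_0}.\tag{8}$$

The map $c\mapsto V^c(z)$ is convex and nonincreasing, with limit $U(z)$. So $V^{c_0}(z)=V_I(z)$ only if $z\in D$. By Assumption 2, $V^{c_0}=U$ on an open set $O\supseteq D$. On the compact set $Z\setminus O$, $V_I-V^{c_0}$ is bounded below by a positive constant.

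Shrink $\varepsilon$ to at most half of this constant, and take $Y$ from Lemma 2(iii) with $f=U$. Considering $O$ and its complement separately, we find $\beta\in(0,1]$ such that $Y-V^{c_0}\ge\beta(Y-U)$ on $Z$. By (8),

$$F_i:=\kappa Y+\tilde V_i\ \ge\ V_i+\kappa\beta(Y-U).\tag{9}$$

*Step 2: Allocations.* Fix $\mu>0$ with $\mu\Omega\le\min\{1,\bar x\}$ and $\mu\le\kappa\beta$. Let

$$A(z)=\mu\Delta\,\big(Y(z)-U(z)\big)\,e_{k(z)},\qquad Q(z,\cdot)=P_{A(z)}(z,\cdot).$$

Then $|A|\le\Delta$, and (3) gives $p:=QY-Y\ge b|A|$.

By (8), Lemma 3 applies with $H=(1-n\kappa)Y$ and $g_i=\tilde V_i$. Add $\kappa Y$ to each of the resulting functions, and call the sums $y_i$. They satisfy

$$y_i\ge F_i,\qquad\sum_iy_i=Y,\qquad p_i:=Qy_i-y_i\ge\kappa p.$$

In the *normal phase*, player $i$ supplies $a_i=(p_i/p)A$, or nothing if $A=0$. Thus $|a_i|\ge\kappa|A|$ and $p_i\ge b|a_i|$. Also $y_i-U_i\le Y-U$, since $y_j\ge U_j$ for all $j$. If $r$ is so small that $(e^{-r}b-1)\kappa\mu\ge r$, then

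$$\begin{aligned}(1-\delta)U_i-|a_i|+\delta Qy_i-y_i&=\delta p_i-|a_i|-(1-\delta)(y_i-U_i)\\&\ge\big[(\delta b-1)\kappa\mu-r\big]\Delta(Y-U)\ge0.\end{aligned}$$

Iterating, we see that the normal-phase payoff $v_i$ is at least $y_i$. With (9), this gives

$$v_i\ge F_i\ge V_i+|A|,\qquad\sum_iv_i\ge Y\ge V_I-\varepsilon.\tag{10}$$

*Step 3: Punishments.* Suppose the other players supply $B$ in total, and player $i$'s continuation payoff is $V_i$. Since $V_i$ is $1$-excessive and above $U_i$, any allocation $a'$ gives him at most

$$(1-\delta)U_i-|a'|+\delta P_{B+a'}V_i\le V_i+|B|.\tag{11}$$

A deviation by player $j$ in any phase starts *phase $j$*; if several players deviate, take the lowest index. In phase $j$, player $j$ supplies all of $A(z)$. If nobody deviates, the next period is normal with probability $q=q_j(z)$, and otherwise phase $j$ continues. Choose $q$ to solve

$$(1-\delta)U_j-|A|+\delta\big[q\,Qv_j+(1-q)\,QV_j\big]=V_j.\tag{12}$$

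At $q=0$, the left side is at most $V_j$, by (11) with $B=0$. At $q=1$, it equals $v_j+|a_j|-|A|$, which is at least $V_j$ by (10). So a Borel solution exists. The recursion for $j$'s payoff in phase $j$ is a contraction, and (12) shows that this payoff is $V_j$.

The total allocation is the same in every phase. Hence each $i\ne j$ receives at least $v_i$ in phase $j$, and the total payoff is always $\sum_iv_i$.

A player who is not being punished gets at least $V_i+|A|$ by conforming. By (11), he gets no more by deviating. A punished player gets $V_j$ by conforming and, since $B=0$, no more by deviating. The one-shot deviation principle completes the proof. ■

Each experiment is a small fraction of the surplus that remains, so nobody gains by withholding his part. A deviator is not threatened with less research. He must do all of it for a while. The strategies form a simple penal code in the sense of Abreu (1988), and the punishment resembles the penance in van Damme (1989).

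### 3.2 The set of equilibrium payoffs

Call a plan *$\varepsilon$-fine* if $|A_t|\le\varepsilon$ always. For a plan started at $z$, let

$$W_S(\mathcal P)=\max_{\sigma\le T}E\Big[\sum_{i\in S}V_i(z_\sigma)-X_\sigma\Big],$$

where $\sigma$ ranges over stopping times. This is what group $S$ obtains if it supplies all the time that the plan requires, but may abandon the plan and let its members continue separately.

We record two facts. First, $W_S\le V_S$, by Lemma 2. Second, letting $\sigma$ depend on the path of the state between plan dates does not raise $W_S$. Given $h_t$, the future of the plan is independent of those extra observations.

Define $\mathcal L(z)$ as the set of $u\in\mathbb R^n$ that satisfy two conditions:

1. $u_i\ge V_i(z)$ for all $i$.
2. For every $\varepsilon>0$, there is an $\varepsilon$-fine plan $\mathcal P$ with

$$u(S)\le W_I(\mathcal P)-W_{I\setminus S}(\mathcal P)+\varepsilon\qquad\text{for all }S\subseteq I.\tag{13}$$

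This set is compact.

**Proposition 2** *Suppose Assumptions 1 and 2 hold. For every $z$, $\mathcal E_{r,\Delta}(z)$ converges to $\mathcal L(z)$ in the Hausdorff distance as $(r,\Delta)\to(0,0)$, at any relative speed.*

**Proof.** See Appendix. ■

The proof that every point of $\mathcal L(z)$ is approached has three steps:

1. *Truncation.* We stop the plan when little surplus remains and continue with the equilibrium of Proposition 1.
2. *Sharing.* We divide the cost of the truncated plan by Lemma 3, using floors slightly above $V_i$.
3. *Disposal.* We remove any excess payoff through an initial phase of wasted time.

With one risky arm, the plan drops out of the description. Recall that the *core* of $(V_S)$ consists of the vectors with $u(I)=V_I$ and $u(S)\ge V_S$ for all $S$.

**Proposition 3** *Suppose Assumptions 1 and 2 hold and $K=1$. Then*

$$\mathcal L(z)=\big\{u:\ u_i\ge V_i(z)\ \ \forall i,\quad u(S)\le V_I(z)-V_{I\setminus S}(z)\ \ \forall S\subseteq I\big\}.\tag{14}$$

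*The limit equilibrium payoffs with $u(I)=V_I(z)$ are exactly the core of $(V_S(z))$, and they include its Shapley value.*

**Proof.** Let $(\xi_x)_{x\ge0}$ be the right-continuous Feller process with semigroup $P_x$, started at $z$. By the strong Markov property, any plan can be realized as $z_t=\xi_{X_t}$. Together with Lemma 2(i) and optional sampling, this shows that $V_S(z)$ is the supremum of $E[U_S(\xi_\tau)-\tau]$ over bounded stopping times of $\xi$.

Take $\tau$ that is $\varepsilon$-optimal for $I$, and consider a long plan with constant steps $\varepsilon$. Rounding $\tau$ up to the next plan date gives $W_I\ge V_I-2\varepsilon$. Since $W_{I\setminus S}\le V_{I\setminus S}$, the right side of (14) is contained in $\mathcal L(z)$.

Conversely, fix an $\varepsilon$-fine plan and a group $S$. Put $J=I\setminus S$, $f=\sum_{i\in J}V_i$ and $g=\sum_{i\in S}V_i$. Let $\tau_1=X_\sigma$, where $\sigma$ attains $W_I$, and let $\tau_2$ be $\varepsilon$-optimal for $J$. Write $\underline\tau$ and $\overline\tau$ for their minimum and maximum. Since $g(\xi_x)$ is a bounded submartingale,

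$$\begin{aligned}W_I+V_J-\varepsilon&\le E\big[(f+g)(\xi_{\tau_1})-\tau_1\big]+E\big[f(\xi_{\tau_2})-\tau_2\big]\\&\le E\big[(f+g)(\xi_{\overline\tau})-\overline\tau\big]+E\big[f(\xi_{\underline\tau})-\underline\tau\big]\\&\le V_I+W_J+\varepsilon.\end{aligned}$$

The last line uses $f+g\le V_I$ and rounds $\underline\tau$ up to the next plan date. Thus $W_I-W_J\le V_I-V_J+2\varepsilon$, which proves (14).

When $u(I)=V_I$, the inequalities in (14) are those of the core. Taking the minimum and maximum of nearly optimal stopping times for any groups $S$ and $J$ gives, in the same way, $V_S+V_J\le V_{S\cup J}+V_{S\cap J}$. The game is therefore convex, and its core contains its Shapley value (Shapley, 1971). ■

The bound $u_i\le V_I-V_{I\setminus\{i\}}$ is player $i$'s payoff in the pivot mechanism (see Bergemann and Välimäki, 2010). In an efficient limit equilibrium with one arm, each player therefore contributes at least his pivot payment, in the form of research time.

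### 3.3 Divisible vs. binary allocations

In Example 1, let $G_S=\sum_{i\in S}G_i$. Group $S$ explores until the belief falls to $\pi_S=1/(\lambda G_S)$. Hence $V_S(\pi)=0$ for $\pi\le\pi_S$, and for $\pi_S<\pi<1$,

$$V_S(\pi)=G_S(\pi-\pi_S)-\frac{1-\pi}{\lambda}\ln\frac{\pi(1-\pi_S)}{(1-\pi)\pi_S}.$$

This makes (14) fully explicit.

Take three players with $G_i=\lambda=1$ and $\pi=0.9$. Then $V_i=0$, each pair has value about $0.580$, and $V_I\approx1.411$. The limit set consists of the vectors with $0\le u_i\le0.831$ and $u(I)\le1.411$, up to rounding. Letting one player ride free on efficient research would give about $(0.28,0.28,0.85)$. This vector is efficient and strictly individually rational, but it is not a limit of equilibrium payoffs.

Now restrict the same players to $a_i\in\{0,\Delta\}$. Then nobody explores in any equilibrium, for any $r$ and $\Delta$, by the argument of Heidhues et al. (2015). Nobody explores below $\pi_I$. If one more failure would end all exploration, then exploring costs a player $\Delta$ and brings him at most $0.9\Delta$. Induction on the number of failures does the rest. In this example, the entire surplus is due to divisibility.

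Divisibility alone is not enough, however. Consider two players and two arms. A project is good with probability $\pi$. If it is good, the arms yield independent breakthroughs at rates $1$ and $2/3$. The first breakthrough on either arm is worth $10$ to player 1. The first breakthrough on arm 2 is also worth $1$ to player 2. The state space is $[0,1]\cup\{*,**\}$, where $**$ means that arm 2 has succeeded and $*$ means that only arm 1 has.

**Proposition 4** *In this game the stakes are subharmonic and Assumption 2 holds, but Assumption 1 fails. If $\delta\ge1/2$, then for every $\Delta\in(0,1]$ and $\pi<1$, every equilibrium gives player 2 zero and gives player 1 his payoff when alone. For $\pi\in(1/2,1)$, the total payoff is therefore at most $V_1(\pi)<V_I(\pi)$.*

**Proof.** See Appendix. ■

The gains from trade run out at $\pi=1/2$, while player 1 still wants to go on. He will not wait forever at that belief, so cooperation has a last period and unravels. If the two players exchange an arbitrarily small share of their stakes, Proposition 1 applies and efficiency is restored in the limit.

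## 4 Concluding Remarks

Under comparable stakes and a regularity condition, divisible time lets patient experimenters do without contracts. It does not let them divide the gains arbitrarily. With one risky arm and short periods, the efficient divisions they can sustain in the limit are those in the core.

Our equilibria use public randomization and exact observation of allocations, and they are not Markovian. We have not characterized the payoff set at a fixed discount rate. The framework admits Brownian signals, but Assumption 2 must then be checked separately. Finally, Proposition 4 uses two arms. We leave open whether Assumption 1 is needed for efficiency when there is only one.

## 5 Appendix

**Proof of Lemma 1.** Extend $U$ and $V_I$ to nonnegative vectors by homogeneity of degree one. Then $U$ is the restriction of a finite convex function on $\mathbb R^\Theta$. Let $\circ$ denote the coordinatewise product, put $\Lambda_k=\sum_m\lambda_{km}$, and define

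$$\rho_k(\pi)=U'(\pi;-\Lambda_k\circ\pi)+\sum_mV_I(\lambda_{km}\circ\pi).$$

The directional derivative $U'$ of a finite convex function is jointly upper semicontinuous (Rockafellar, 1970, Corollary 24.5.1). Hence $\rho_k$ is upper semicontinuous. For $\pi\in D$, Lemma 2(i) gives

$$U(\pi)+x\ge P_{xe_k}V_I(\pi)\ge U(\pi)+x\rho_k(\pi)+o(x),$$

so $\rho_k\le1$ on $D$. Given $c>1$, all the $\rho_k$ are therefore below $c$ on an open set $O\supseteq D$.

Choose $s_0>0$ and a neighborhood $O'$ of $D$ with two properties. From any $\pi\in O'$, the belief stays in $O$ for $s_0$ units of time if no signal arrives. The probability of no signal in that time is at least $1/2$.

Take a plan from $\pi\in O'$, condition on its draws, and run the arms in each allocation one after another. Until the first signal, the plan follows a deterministic schedule $k(s)$ of some length $s^*$. Let $q_s=\pi\circ\exp(-\int_0^s\Lambda_{k(t)}\,dt)$. After a signal, the remaining payoff is at most $V_I$. So the plan's payoff at cost $c$ is at most $\Psi(s^*)$, where

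$$\Psi(s)=U(q_s)+\int_0^s\Big[\sum_mV_I(\lambda_{k(t)m}\circ q_t)-c|q_t|\Big]dt.$$

The function $\Psi$ is Lipschitz, with right derivative $|q_s|\,[\rho_{k(s)}(q_s/|q_s|)-c]$. If $s^*\le s_0$, the payoff is therefore at most $\Psi(0)=U(\pi)$.

If $s^*>s_0$, the expected time spent is at least $s_0/2$. The payoff is then at most $V_I(\pi)-(c-1)s_0/2$, which is below $U(\pi)$ for $\pi$ near $D$. ■

**Proof of Proposition 2.** *(i) Every limit of equilibrium payoffs lies in $\mathcal L(z)$.*

Fix $\varepsilon>0$ and apply Lemma 2(iii) to $f=U_i$. Let player $i$ always choose $a=\mu'\Delta(Y-U_i)e_{k(z)}$, for a small constant $\mu'>0$. Whatever the others' total $B$, subharmonicity gives $P_{a+B}Y\ge P_aY$. Hence

$$(1-\delta)U_i-|a|+\delta P_{a+B}Y-Y\ge\big[(\delta b-1)\mu'-r\big]\Delta(Y-U_i)\ge0$$

for small $r$. So in any equilibrium, after any history, player $i$'s continuation payoff is at least $V_i-\varepsilon$. In particular, the sets $\mathcal E_{r,\Delta}(z)$ are uniformly bounded for small $r$.

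Take an equilibrium with payoff $u$. Let $\tau$ be an independent date with $\Pr(\tau\ge t)=\delta^t$. By (2), $u_i=E[U_i(z_\tau)-\sum_{t\le\tau}x_{it}]$. Define $u_i^+\ge u_i$ by

$$u_i^+=E\Big[V_i(z_\tau)-\sum_{t\le\tau}|a_{it}|\Big].$$

Let $\mathcal P$ be the plan that uses its draws to simulate the equilibrium and $\tau$. It allocates $A_t=\sum_ia_{it}$ for $t<\tau$ and nothing afterwards. This plan is $n\Delta$-fine. If its horizon is long enough, then $u^+(I)\le W_I+\varepsilon$.

Let $\sigma$ be a stopping time of the plan. On the event $\tau>\sigma$, condition on everything before the draws of period $\sigma+1$. The conditional expectation of $V_i(z_\tau)-\sum_{\sigma<t\le\tau}|a_{it}|$ is at least $i$'s equilibrium continuation payoff, hence at least $V_i(z_{\sigma+1})-\varepsilon$. Therefore

$$\begin{aligned}u_i^+&\ge E\Big[V_i(z_{(\sigma+1)\wedge\tau})-\sum_{t\le\sigma\wedge\tau}|a_{it}|\Big]-\varepsilon\\&\ge E\Big[V_i(z_{\sigma\wedge\tau})-\sum_{t<\sigma\wedge\tau}|a_{it}|\Big]-\varepsilon-\Delta,\end{aligned}$$

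where the second line uses the subharmonicity of $V_i$.

Sum over $i\notin S$. These players supply at most the total allocation, so maximizing over $\sigma$ gives $u^+(I\setminus S)\ge W_{I\setminus S}-n(\varepsilon+\Delta)$. Consequently,

$$u(S)\le u^+(S)\le W_I-W_{I\setminus S}+(n+1)\varepsilon+n\Delta.$$

Letting $r$, $\Delta$ and $\varepsilon$ vanish proves (i).

*(ii) Every $u\in\mathcal L(z)$ is approached as $r\to0$, uniformly in $\Delta$.*

Fix $\eta\in(0,1)$. Carry out the construction of Proposition 1 with $\varepsilon\le\eta/2$. The functions $Y$ and $F_i$ do not depend on $(r,\Delta)$. Let $Z_\eta=\{V_I-U\ge\eta\}$.

If $z\notin Z_\eta$, then $u_i$ and the equilibrium payoff $v_i(z)$ both lie in $[U_i(z),U_i(z)+\eta]$, and we are done. So assume $z\in Z_\eta$.

Put $g_i=(1-\nu)V_i+\nu F_i$, where $\nu\in(0,1)$ is so small that $g_i\le V_i+\eta$. The $g_i$ are subharmonic. By (9) and (10), with $\gamma=\nu\kappa\beta\eta/8$,

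$$V_i\le g_i\le v_i\ \text{ on }Z,\qquad g_i\ge V_i+4\gamma\ \text{ on }Z_\eta.\tag{15}$$

*Truncation.* Take a $\gamma$-fine plan that satisfies (13) with $\varepsilon=\gamma$. Let $T$ be its horizon and $W_S$ its values.

Split each step into $\lceil1/\Delta\rceil$ equal parts. Each part is at most $\Delta$, and the split plan takes at most $2T$ units of calendar time. Splitting does not lower $W_I$. It raises each $W_S$ by at most $\gamma$, since a group can always finish the current step.

Let $\sigma_0$ be the first date at which the split plan ends or the state lies outside $Z_\eta$. Let $H(h_t)$ be the value of stopping no later than $\sigma_0$, with reward $g_I=\sum_ig_i$ and cost $|A_t|$ per step. Let $\sigma_1\le\sigma_0$ be the first date at which $H=g_I$.

Regard the histories, frozen at $\sigma_1$, as a Markov chain with kernel $Q$. Then $QH-H$ equals $|A_t|$ before $\sigma_1$ and zero afterwards. So Lemma 3 applies to $H$ and the $g_i$. Write $\bar H$, $\bar w_S$ and $\bar y_i$ for expectations at date 0.

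Outside $Z_\eta$, continuing is worth at most $V_I<g_I+\eta$. Hence $\bar H\ge W_I-\eta$. For $S\ne I$, we have $\bar w_S\le W_S+\gamma+n\eta$. By (13), the vector $u^-$ with $u_i^-=u_i-(n+3)\eta$ therefore satisfies

$$u^-(S)\le\bar H-\bar w_{I\setminus S}\qquad\text{for all }S.\tag{16}$$

*Sharing.* Lemma 3 gives a vector $\bar y$ for each ordering of the players. We claim that some convex combination of these vectors is at least $u^-$ in every coordinate. The argument follows Weber (1988).

If the claim fails, separation yields weights $\alpha\ge0$ with $\alpha\cdot u^->\alpha\cdot\bar y$ for every ordering. Label the players so that $\alpha_1\le\dots\le\alpha_n$, and put $\alpha_0=0$. Then (16) gives

$$\alpha\cdot u^-=\sum_j(\alpha_j-\alpha_{j-1})\,u^-(\{j,\dots,n\})\le\sum_j(\alpha_j-\alpha_{j-1})\big(\bar H-\bar w_{\{1,\dots,j-1\}}\big).$$

The right side equals $\alpha\cdot\bar y$ for the ordering $1,\dots,n$, a contradiction.

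Convex combinations preserve (6). We thus have functions $y_i$ that satisfy (6), with $\bar y\ge u^-$.

Before $\sigma_1$, let player $i$ supply the fraction $(Qy_i-y_i)/|A_t|$ of $A_t$, or nothing if $A_t=0$. At $\sigma_1$, start the normal phase of Proposition 1. After any deviation, start the deviator's punishment phase.

At $\sigma_1$ we have $H=g_I$, and so $y_i=g_i$. Hence

$$y_i(h_t)=E\Big[g_i(z_{\sigma_1})-\sum_{t\le s<\sigma_1}|a_{is}|\ \Big|\ h_t\Big].$$

Since $v_i\ge g_i$, player $i$'s discounted continuation payoff is at least

$$y_i(h_t)-(1-e^{-2rT})\big(\|U_i\|_\infty+\|g_i\|_\infty\big).$$

For small $r$, uniformly in $\Delta$, this is at least $y_i(h_t)-\gamma$.

Before $\sigma_1$ the state is in $Z_\eta$. By (15), conforming then yields at least $V_i+3\gamma\ge V_i+|A_t|$, and by (11) no deviation is profitable. We have constructed an equilibrium whose payoff $u'$ satisfies

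$$u_i'\ge u_i-(n+4)\eta,\qquad u_i'\ge V_i(z)+3\gamma.$$

*Disposal.* Put $u_i''=\min\{u_i',\max\{u_i,V_i(z)+2\gamma\}\}$. Then $|u_i''-u_i|\le(n+4)\eta$ and $0\le u_i'-u_i''\le\Omega$.

Precede the equilibrium just constructed by $L=\lceil\Omega/\Delta\rceil$ periods in which nobody explores and player $i$ wastes $(u_i'-u_i'')/L$ units of time per period. Punish deviations as before.

This phase takes at most $\Omega+1$ units of calendar time. For small $r$, each player's continuation payoff during it is therefore at least $u_i''-\gamma\ge V_i(z)$. By (11) with $B=0$, no deviation is profitable. For small $r$, the initial payoff is within $\gamma$ of $u''$, and hence within $(n+5)\eta$ of $u$ in each coordinate. This proves (ii).

Since $\mathcal L(z)$ is compact and the equilibrium sets are uniformly bounded, (i) and (ii) give convergence in the Hausdorff distance. ■

**Proof of Proposition 4.** The stakes never fall, so they are subharmonic. Arm 1 raises the expectation of $U$ but not that of $U_2$, so Assumption 1 fails. For $c\ge1$, $V^c=U$ at $*$, at $**$, and at exactly those beliefs with $10\pi\le c$. So Assumption 2 holds.

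Let $\Phi$ be player 1's discounted value when alone. Value iteration and (1) show that $\Phi$ is continuous and subharmonic. Player 1 can therefore guarantee $\Phi$, and player 2 can guarantee $U_2$. At $*$ and $**$ the total payoff is at most $U$, so equilibrium payoffs there are $(10,0)$ and $(10,1)$.

Let $s$ be the log odds of the belief. Call $a_{i1}+\frac23a_{i2}$ the *hazard* of player $i$'s action. A failure lowers $s$ by the total hazard. Let $s_{\min}\le-\ln4$ be the log odds of $\pi_{\min}=1/(10\delta)$. We have $\Phi>0$ above $\pi_{\min}$.

*Low beliefs.* Suppose $s\le s_{\min}+\Delta$, so that $\pi<1/2$. Replacing time $x$ on arm 2 by time $2x/3$ on arm 1 preserves the hazard. It saves $x/3$ and costs player 2 at most $2\pi x/3\le x/3$. So a planner needs only arm 1, and faces the problem of Hu and Zou (2024) with $2\Delta$ units of time per period.

By their Proposition 1 and its proof, the planner does not explore at or below $\pi_{\min}$, and never crosses that belief from above. He therefore uses at most $\Delta$ units of time in all, which player 1 could supply alone. The total payoff is thus at most $\Phi$, and equilibrium payoffs are $(\Phi,0)$.

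*Unraveling.* Let $\bar s>s_{\min}$ be the supremum of the levels up to which all equilibrium payoffs equal $(\Phi,0)$. Suppose $\bar s$ is finite, and consider $s\in[\bar s,\bar s+\varepsilon)$ for small $\varepsilon$. Call an action *large* if its hazard is at least $\varepsilon$. After a large action and a failure, continuation payoffs are $(\Phi,0)$.

For player 2, a large action is strictly worse than doing nothing. Each unit of his time raises the probability of $**$ by at most $2/3$, and doing nothing leaves him a nonnegative payoff after a failure. So his action is almost surely not large.

Let $\omega=\sup_{|a|\le3\varepsilon/2}\|P_a\Phi-\Phi\|_\infty$, which vanishes with $\varepsilon$. Let $d$ be the supremum of $u_1-\Phi$ over all equilibria at log odds below $\bar s+\varepsilon$. The Bellman equation for $\Phi$ gives $d\le\omega+\delta d$, so $d\le\omega/(1-\delta)$.

An action that is not large gives player 1 at most $\delta(\Phi+2\omega+d)$. For small $\varepsilon$ this is less than $\Phi$, because $\Phi$ is positive at $\bar s$. So player 1's action is almost surely large.

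Continuation payoffs then depend only on the next state. Player 2 strictly prefers to do nothing. Player 1 strictly prefers to generate any given hazard on arm 1. Payoffs are therefore $(\Phi,0)$ on $[\bar s,\bar s+\varepsilon)$, which contradicts the definition of $\bar s$.

Finally, $\Phi\le V_1$. The value $V_1$ is obtained by running arm 1 until a breakthrough occurs or the belief reaches $1/10$. Generating the same hazard on arm 2 while the belief exceeds $1/2$ costs an extra $1/2$ per unit of hazard and gives player 2 more than $1/2$. Hence $V_I(\pi)>V_1(\pi)$ for $\pi\in(1/2,1)$. ■
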